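# Knowledge Acquisition and Extraction in One-Layer Transformers: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen state that a one-layer transformer learns facts by next-token prediction, recalls them after enough fine-tuning, and fails to recall them after too little. We show that their theorem is false as printed: an admissible first learning rate makes attention ignore the subject for super-polynomial time. We then give a short, self-contained proof of all three conclusions. We add a cap on that rate, a logarithmic requirement on the dimension and, for extraction only, the assumption that a constant fraction of the facts are frequent. The main estimate is that each fact accumulates only $O(\log d)$ prediction error during pre-training. One argument covers full and rank-one fine-tuning, and it removes the extra sample requirement for the latter.

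## 1 Introduction

A language model can complete a sentence that states a fact and still fail to answer a question about it [2]. Xu and Chen [1] study this in a one-layer transformer whose attention and MLP are trained together. Their main theorem asserts near-optimal pre-training loss, successful extraction when fine-tuning covers the relation phrases, and failure when it does not.

Their proof has more than twenty-five lemmas, including two seven-part simultaneous inductions, and treats low-rank fine-tuning separately. We ask two questions.

1. *Under which hypotheses is the theorem true?*
2. *How little of the trajectory must be tracked to prove it?*

Our contributions are the following.

- **A necessary correction.** The printed hypotheses do not imply even the pre-training conclusion (Proposition 1).
- **One controlling quantity.** A bound on the cumulative error of each fact controls the weights, the attention and the loss.
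- **One fine-tuning argument.** Under either algorithm, a single step switches off every relation neuron permanently.

**Scope.** The counterexample shows that some cap on the first learning rate is needed. We do not know whether our other two additions are needed, and in those respects our result falls short of the printed statement. Remarks 1 and 2 give the full comparison.

### 1.1 Related Work

The model and the three-stage schedule come from [1]. So do three ideas that we reuse: two large steps remove attention from the context, the format token suppresses relation neurons, and uncovered relations cause failure. We use no lemma of [1], and we know of no other proof of its theorem.

Our loss estimate is a per-fact version of the convexity and homogeneity argument used by Ji and Telgarsky [3] and in [1]. Ghosal et al. [4] showed that fine-tuning can shift attention from the subject to the relation. Our counterexample exhibits this effect in pre-training. Later analyses of fine-tuning for recall [5, 6] start from constructed memories.

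### 1.2 Notation

Write $L=\log d$ and $x_+=\max(x,0)$. The symbol $\Delta$ denotes the change in one step, and $\operatorname{avg}$ the mean over the $m$ neurons of a class. As in [1], $K,\lambda,\delta$ and $\kappa\in(0,1/2]$ are constants. Implied constants may depend on them, and $o(1)$ refers to $d\to\infty$.

## 2 The One-Layer Architecture

For a token matrix $\mathbf X$ with last column $\mathbf q$, the attention weights, the MLP input and the logits are
$$\boldsymbol\alpha=\operatorname{softmax}(\mathbf X^\top\mathbf Z\mathbf q/\sqrt d),\qquad \mathbf x=\mathbf X\boldsymbol\alpha+\mathbf q,\qquad f_c=\lambda\operatorname{avg}\langle\mathbf w_{c,l},\mathbf x\rangle_+\quad(c\in[d]).$$
The predicted distribution is $p=\operatorname{softmax}(f)$.

## 3 Data

The tokens are a context $\mathbf o$, an ending token, a format token $\mathbf p$, subjects $\mathbf s_j$ and answers $\mathbf a_j$ for $j\in[N]$, and relation phrases $\mathbf r_i$ for $i\in[R]$. They are orthogonal. All have norm one, except that $\|\mathbf o\|^2=\Theta(d)$. The output classes that serve as labels are written $\mathrm{end}$, $r_i$ and $a_j$.

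**Pre-training data.** There are $N_f$ frequent facts, with $k_j=K$, and $N_r$ rare facts, with $k_j=1$. Each fact independently receives a uniform $k_j$-subset $B_j\subseteq[R]$. Put $D_i=\{j:i\in B_j\}$. Each $i\in B_j$ contributes three samples:
$$[\mathbf o]\to\mathrm{end},\qquad[\mathbf o\ \mathbf s_j]\to r_i,\qquad[\mathbf o\ \mathbf s_j\ \mathbf r_i]\to a_j.$$
We call the last two a *pair* and a *triple*. There are $n=3\sum_jk_j$ samples, and their entropy is $H=n^{-1}\sum_jk_j\log k_j$.

**Fine-tuning data.** The *question* for fact $j$ is $[\mathbf s_j\ \mathbf p]\to a_j$. Fine-tuning uses a uniform set $J$ of $M=\beta N_f$ frequent facts.

## 4 Problem Setting

**Loss and initialization.** All weights start as independent $\mathcal N(0,\sigma_0^2)$ variables. The pre-training loss $\mathcal L_{\mathcal P}$ is the mean cross-entropy. The extraction loss $\mathcal L_e$ is the fraction of questions outside $J$ on which the correct logit is not strictly the largest.

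**Pre-training.** Gradient descent uses rates $\eta_1,\eta_2,\eta_3$ in three stages. We normalize each rate as $\gamma=\eta\lambda^2/(mn)$. Following [1], Stage I has two steps, and Stage II ends at
$$T_2=2+\lceil c_0L/\gamma_2\rceil,$$
where we fix $c_0=1/(400K)$. Stage III has a normalized horizon $\tau$. We draw the final time $T_p$ uniformly from the integers with $\tau/2\le\gamma_3(T_p-T_2)\le\tau$. By averaging, our probability bounds also hold for some deterministic $T_p$ in this range.

**Fine-tuning.** We take $T_f$ steps at rate $\eta_f$ on the mean loss over $J$. Low-rank fine-tuning replaces each gradient matrix by its best rank-one approximation.

## 5 Conditions for Generalization after Fine-Tuning

**Condition 1** (from [1]). With each $C$ a sufficiently large constant,
$$\frac{C\sqrt{mn}}{\lambda d^{1/4}}\le\eta_1\le\frac{CmL}{\lambda^2},\qquad \eta_2,\eta_3\le\frac{nmL}{C\lambda^2},\qquad\eta_3\le\frac\kappa{64},\qquad\sigma_0=\Theta(d^{-1/2}),$$
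$$d\ge C\max\Big\{\frac{mN(N+R)^2}{\lambda^2},\frac{\lambda^2}{n^2\delta^2}\Big\},\qquad m\ge C\log\frac{NK}\delta,\qquad N\ge C\log\frac m\delta.$$

In particular, $m$ and $d$ are large, $m\le d$, $R\le\sqrt d$ and $n=O(d^{1/3})$.

**Proposition 1** (Counterexample). *Let $K=\lambda=1$, $N=m=\omega^{10}$, $R=\omega^5$, $d=\omega^{50}$, $\eta_1=\omega^8$ and $\eta_2=\eta_3=\kappa/64$. For large integers $\omega$, Condition 1 holds and $H=0$. Yet for every fixed $a$, with probability $1-o(1)$, we have $\mathcal L_{\mathcal P}\ge1$ at all times $t\le\omega^a$.*

We therefore add the following.

**Condition 2.** $\eta_1\le\sqrt m/L$ and $d\ge m(N+R)L^7$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $\eta_f=mRL^5/\lambda^2$. Take $\tau=(dR/N)^{4/5}$ for Statement 2 and $\tau=NL^3$ otherwise. With probability at least $1-\delta$, the following hold for both full and low-rank fine-tuning.*

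1. *At time $T_p$, $\mathcal L_{\mathcal P}\le H+o(1)<0.001+(1+\kappa)H$. This also holds in the setting of Statement 2.*
2. *If $N_r=O(N_f)$ and $1\le T_f\le M/(RL^7)$, then*
$$\mathcal L_e\le R\exp\big(-MK^2/(2R^2)\big).$$
*In fact, $\mathcal L_e=0$ whenever the right side is below one.*
3. *If $MK/R\le\delta/8$ and $0\le T_f\le\max\{1,\sqrt{d/m}/(RL^6)\}$, then $\mathcal L_e\ge1/2$.*

**Remark 1** (Added hypotheses). The proof in [1] uses a form of each addition without listing it. Its first stage needs $\eta_1^2\lambda^2/m$ to be small. Its second needs $nmL^2/(\lambda^2dK)$ to be small. Its formula $H=K\log K/(3(K+1))$ is the entropy for $N_r=N_f$. Our range for $\eta_1$ is always nonempty, and our dimension requirement follows from Condition 1 when $N\ge L^4$.

**Remark 2** (Iteration counts). As in the proof in [1], we let polynomials hide powers of $L$. The horizon $\tau=NL^3$ then gives $T_p$ the polynomial form stated there.

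The printed extraction claim takes $T_f=O(Md^{-0.01}/R)$. Every positive integer in that range also lies in ours. If such an integer exists, then $d=O(N^{100})$, so our longer horizon is also polynomial in $N$. With $T_f=0$ extraction fails, by (15) below. We make no claim about rounding $T_f$ up to one when $M<RL^7$. We do not need the printed low-rank hypothesis $M\ge CmR^2$.

## 6 Mechanics of Acquisition and Extraction

Put $\mathbf u_{c,l}=\lambda\mathbf w_{c,l}$ and $u_{c,l}[\mathbf v]=\langle\mathbf u_{c,l},\mathbf v\rangle$. When $\mathbf v$ is a unit token, we call this number a *coordinate*. The *error* $\varepsilon$ of an input is the probability given to classes that never label it. For fact $j$, let $\varepsilon_0$ be the error of its pair and $\varepsilon_i$ the errors of its triples. Summing over the steps of Stage III so far, define
$$A_j=\sum_t\gamma_3\Big(\varepsilon_0+\sum_{i\in B_j}\varepsilon_i\Big).$$
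Let $E_j$ be the total loss on the pairs and triples of $j$, minus $k_j\log k_j$. The next three propositions hold on the high-probability events described in the appendices.

**Pre-training.** Attention is fixed by Stage I, because later errors are too small to move it.

**Proposition 2** (Attention). *After Stage I, the loss on $[\mathbf o]$ and the attention paid to $\mathbf o$ by pairs and triples are $\exp(-\Omega(d^{1/4}))$. Each triple gives its subject attention $1/2+O(L^{-2})$.*

**Proposition 3** (MLP). *Throughout Stage III, every coordinate is at most $O(L)$, and*
$$A_j=O(L),\qquad\sum_t\gamma_3E_j=O(L^2),\qquad\operatorname{avg}u_{a_j,l}[\mathbf s_j]=\Omega(L).$$

**Fine-tuning.** On a question, the correct answer initially loses only to relation classes. Let $\chi_{c,l}(j)\in\{0,1\}$ be the ReLU gate on question $j$.

**Proposition 4** (First gradient). *In the setting of Statement 2, suppose $N\ge CR^2$ for a large constant $C$. At time $T_p$, every relation neuron satisfies*
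$$\mu_{i,l}:=\frac1M\sum_{j\in J}p_{r_i}(j)\chi_{r_i,l}(j)=\Omega\Big(\frac1{RL^3}\Big).$$

**Remark 3.** In [1], the probabilities $p_{r_i}(j)$ for $i\in B_j$ are taken to be of order $1/K$. Small pre-training loss does not imply this. A question divides the pair logits by four, so a pair logit of $L+O(1)$ gives probability only $O(d^{-3/4})$. This is why Statement 2 uses a longer horizon.

## 7 Conclusions

The corrected theorem rests on a logarithmic bound on the error of each fact and on one fine-tuning step. It remains open whether extraction holds at the same fine-tuning rate when $N_r\gg N_f$, and whether the logarithmic requirements can be removed.

## References

[1] R. Xu and K. Chen. Provable Knowledge Acquisition and Extraction in One-Layer Transformers. arXiv:2508.00901. We refer to the version with this title.

[2] Z. Allen-Zhu and Y. Li. Physics of Language Models: Part 3.1, Knowledge Storage and Extraction. ICML, 2024.

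[3] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.

[4] G. Ghosal, T. Hashimoto and A. Raghunathan. Understanding Finetuning for Factual Knowledge Extraction. arXiv:2406.14785.

[5] R. Huang, E. Nichani, J. D. Lee and R. Ge. Fine-Tuning Dynamics of In-Context Factual Recall in Transformers. arXiv:2605.27774.

[6] B. Vasudeva, P. Deora, A. Bietti, V. Sharan and C. Thrampoulidis. Understanding Contextual Recall in Transformers. arXiv:2603.20969.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

## Appendix A. Preliminaries

### A.1 Gradients

Define the *score* $b(\mathbf v,\mathbf q)=\mathbf v^\top\mathbf Z\mathbf q/\sqrt d$. For a sample with label $y$, put
$$\mathbf h=\sum_c(1_{c=y}-p_c)\operatorname{avg}(\chi_{c,l}\mathbf u_{c,l}).$$
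For a unit query $\mathbf q$, the chain rule and orthogonality give
$$\Delta\mathbf u_{c,l}=\gamma\sum_{\text{samples}}(1_{c=y}-p_c)\chi_{c,l}\,\mathbf x,\tag{1}$$
$$\Delta b(\mathbf v,\mathbf q)=\frac{\eta\|\mathbf v\|^2}{nd}\sum_{\substack{\text{samples containing }\mathbf v\\\text{and ending in }\mathbf q}}\ \sum_{\mathbf v'}\alpha_{\mathbf v}\alpha_{\mathbf v'}\langle\mathbf h,\mathbf v-\mathbf v'\rangle.\tag{2}$$
We call the terms of (1) containing $p_c$ *negative terms*. The only coordinates that can increase in pre-training are $u_{r_i,l}[\mathbf s_j]$, $u_{a_j,l}[\mathbf s_j]$ and $u_{a_j,l}[\mathbf r_i]$, with $i\in B_j$.

Consider a singly labelled input $\mathbf x=\alpha\mathbf s+(2-\alpha)\mathbf q$ with $\alpha\in[1/3,2/3]$. If all coordinates are at most $B$, an active neuron has $u[\mathbf s],u[\mathbf q]\ge-5B$. Hence
$$|\langle\mathbf h,\mathbf s-\mathbf q\rangle|=O(B\varepsilon).\tag{3}$$
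Every input has at least $d/2$ wrong classes, and logits are nonnegative. Therefore
$$1\Big/\sum_ce^{f_c}\le2\varepsilon/d.\tag{4}$$

### A.2 Initialization

We use the Chernoff bound in this form: a binomial or hypergeometric count of mean $\mu$ deviates by more than $a\mu$ with probability at most $2e^{-a^2\mu/3}$, for $0<a\le1$. For sampling without replacement, see [7].

**Lemma 1.** *For some $\nu=O(\sqrt{L/d})$, the following hold initially with probability $1-\delta/4$.*

1. *All coordinates, and all scores with a unit query, have absolute value at most $\nu$. Also $|u_{c,l}[\mathbf o]|=O(\sqrt L)$.*
2. *The numbers $\operatorname{avg}u_{c,l}[\mathbf o]_+$ differ between classes by $O(\sqrt{L/m})$.*
3. *In each class that labels a sample, at least 49% of the neurons have $u[\mathbf o]\ge d^{-1/4}$, and at least 49% have $u[\mathbf o]\le-d^{-1/4}$.*
4. *For $i\in B_j$, at least 1% of the neurons in each of the classes $r_i$ and $a_j$ are good for $j$. A neuron of $r_i$ is good if $u[\mathbf s_j]\ge\lambda\sigma_0$. A neuron of $a_j$ is good if $u[\mathbf s_j],u[\mathbf r_{i'}]\ge\lambda\sigma_0$ for some $i'\in B_j$.*

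*Proof.* Parts 1 and 2 follow from Gaussian concentration and a union bound over $d^{O(1)}$ events. In parts 3 and 4, each neuron qualifies with probability $1/2-o(1)$ and at least $0.15^2$, respectively. Apply the Chernoff bound and a union bound over $O(NK)$ events. ∎

We work on this event. Coordinates that cannot increase then stay below $\nu$.

## Appendix B. Proofs for Pre-Training

### B.1 Stage I

Put $\theta=\eta_1/\sqrt m$ and $\varphi=\max(K,\max_i|D_i|)/n$.

**Lemma 2.** *Assume Condition 1, $\eta_1\le m$ and $\theta\varphi\sqrt L=o(1)$. At time 2:*

1. *$b(\mathbf o,\mathbf q)\le-\sqrt d$ for every query of a pair or triple.*
2. *For unit tokens, $b(\mathbf v,\mathbf q)=\Theta(\theta^2n_{\mathbf{vq}}/n)+O(\nu)$, where $n_{\mathbf{vq}}$ counts the samples in (2).*
3. *The class $\mathrm{end}$ wins on $[\mathbf o]$ by a margin $\Omega(d^{1/4})$.*
4. *All coordinates are $O(1)$. Outside the class $\mathrm{end}$, the negative terms of each coordinate total $O(d^{-0.9})$.*

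*Proof.* Let $U=\gamma_1n\|\mathbf o\|^2=\Omega(d^{1/4})$. Since $\gamma_1n=O(1)$, coordinates move by $O(1)$.

*First step.* All probabilities are at most $d^{-0.9}$. A gate agrees with the sign of $u[\mathbf o]$ unless $|u[\mathbf o]|=O(\nu)$. By Lemma 1, all inner products in (2) are thus $O(\sqrt{L/m})$. Scores with key $\mathbf o$ move by $O(\theta\varphi\sqrt L)=o(1)$, and the others by $O(1/d)$. So attention is uniform up to $o(1)$ in both steps. Neurons with $u[\mathbf o]\le-d^{-1/4}$ are inactive in both.

By (1), each neuron of $\mathrm{end}$ with $u[\mathbf o]\ge d^{-1/4}$ reaches $u[\mathbf o]=(2/3+o(1))U$. Neurons of other classes reach at most $(1/6+o(1))U$. No neuron falls below $-o(U)$.

*Second step.* Since $0.49\cdot2/3>1/6$, every input now predicts $\mathrm{end}$ with probability $1-e^{-\Omega(U)}$. This proves part 4. On pairs and triples it gives $\langle\mathbf h,\mathbf o\rangle=-\Theta(U)$, while $\langle\mathbf h,\mathbf v\rangle=O(1)$ for unit tokens. Parts 1 and 2 follow from (2), because $\eta_1U/n=\Omega(C^2\sqrt d)$ and $\eta_1U/d=\Theta(\theta^2)$.

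The above neurons of $\mathrm{end}$ retain $(2/3-1/6-1/9+o(1))U=(7/18+o(1))U$. Every other class has $\operatorname{avg}u[\mathbf o]_+\le(0.51/3+o(1))U$. Part 3 follows from $0.49\cdot7/18>0.51/3$. ∎

Until Appendix D we assume Condition 2, which implies the extra hypotheses of Lemma 2.

**Lemma 3.** *Proposition 2 holds for as long as all coordinates are at most $O(L^2)$ and each fact has accumulated $\gamma$-weighted error $O(L^2)$ since time 2.*

*Proof.* We show by induction that unit-token scores remain $O(L^{-2})$, as they are at time 2, and that parts 1 and 3 of Lemma 2 persist up to $o(1)$.

The sum of the learning rates is $d^{O(1)}$, and hence so are the MLP weights. Every term that updates $b(\mathbf o,\mathbf q)$ or $u[\mathbf o]$ carries a factor $\exp(-\Omega(d^{1/4}))$. This factor is either the attention on $\mathbf o$ or the error on $[\mathbf o]$. Thus these quantities move by $o(1)$, and the terms of (2) with $\mathbf v'=\mathbf o$ are negligible. By (3), the remaining terms move a unit-token score by $O(mNL^4/d)=O(L^{-3})$ in total. ∎

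From now on we omit $\mathbf o$. A pair has input $2\mathbf s_j$, and a triple has input $\alpha\mathbf s_j+(2-\alpha)\mathbf r_i$. The omission changes coefficients and preactivations by less than $d^{-100}$. No argument below needs the value of a gate that close to its threshold. In updates these perturbations carry a factor $\gamma$, so they sum to $o(d^{-1})$.

### B.2 Stage II

Put $c_1=c_0/4$.

**Lemma 4.** *At time $T_2$, all coordinates are at most $L/50$, and those outside the class $\mathrm{end}$ are at least $-2\nu$. Every neuron that is good for $j$ has $u[\mathbf s_j]\ge c_1L$.*

*Proof.* Condition 1 gives $\gamma_2\le c_0L$, so the stage has normalized length between $c_0L$ and $2c_0L$. A coordinate gains at most $2K\gamma_2$ per step, which proves the upper bound. Thus Lemma 3 applies, and all probabilities on pairs and triples are at most $d^{-0.95}$.

The negative terms of a coordinate therefore total $O(nLd^{-0.95})=o(\sigma_0)$. So each good neuron stays active on a sample of $j$ that its class labels. It gains at least $c_0L/3-o(1)$ along $\mathbf s_j$. ∎

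### B.3 Stage III: proof of Propositions 2 and 3

We use only the following properties of the horizon:
$$NL^3\le\tau\le d,\qquad\tau^{5/4}\max_i|D_i|=O(d).\tag{5}$$
They hold for $\tau=NL^3$ because $N=O(d^{1/3})$. In Statement 2 we have $N/R\ge L^7$. The Chernoff bound then gives $\max_i|D_i|=O(N/R)$ with probability $1-o(1)$, and (5) follows.

Write $\gamma=\gamma_3$. Since $\gamma n\le\lambda^2/(128m)\le1/200$, each coordinate moves by at most $0.01$ per step. Stop the process if some $A_j$ exceeds $L^2$. We prove that $A_j=O(L)$ up to the stopping time, so it never stops early.

Fix $j$ and write $k=k_j$. For $i\in B_j$, set
$$x_{il}=u_{r_i,l}[\mathbf s_j],\qquad y_l=u_{a_j,l}[\mathbf s_j],\qquad z_{il}=u_{a_j,l}[\mathbf r_i],$$
$$F_i=\operatorname{avg}(x_{il})_+,\qquad\bar y=\operatorname{avg}y_l,\qquad\bar z_i=\operatorname{avg}z_{il}.$$
Let $p^0$ and $p^i$ be the predictions on the pair and triples of $j$. Let $\iota_i$ be the total probability given to $a_j$ by the triples $(j',i)$ with $j'\ne j$. Define
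$$X_i=\sum_t2\gamma(1-kp^0_{r_i}),\qquad P_i=\sum_t\gamma\sum_{i'\in B_j}p^{i'}_{r_i}.$$
Write $\chi^0,\chi^i$ for the gates of the neuron being updated, and $\vartheta$ for a number in $[0,1]$. Then (1) reads
$$\begin{aligned}
\Delta x_{il}&=\chi^0\Delta X_i-\vartheta\Delta P_i,\\
\Delta y_l&=\gamma\textstyle\sum_i\alpha_i\varepsilon_i\chi^i-2\gamma kp^0_{a_j}\chi^0,\\
\Delta z_{il}&=\gamma(2-\alpha_i)\varepsilon_i\chi^i-2\vartheta\gamma\iota_i,
\end{aligned}\tag{6}$$
where $\alpha_i$ is the subject's attention weight in triple $(j,i)$.

**Step 1: errors bound coordinates.** If $F_i\le L/4$, then $r_i$ has probability $o(1)$ on the pair and triples of $j$. Hence
$$F_i\le L/4\quad\Longrightarrow\quad\Delta X_i\ge\Delta(X_i-P_i)>0.\tag{7}$$
Let $s\le t$ be the last time at which $x_{il}\le L/50$. The neuron is active on the pair in all steps from $s$ to $t$, so
$$x_{il}(t)\le L/50+X_i(t)-X_i(s).\tag{8}$$
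If $X_i$ has been nonnegative so far and is now at most 1, then (8) and (7) make it increase. Thus $X_i\ge0$ always. Since $\sum_iX_i=2k\sum_t\gamma\varepsilon_0$, equations (6) and (8) give
$$x_{il},\ y_l,\ z_{il}\le L/50+2kA_j.\tag{9}$$
By induction on time, Lemma 3 therefore applies up to the stopping time.

A negative term acts on $y_l$ or $z_{il}$ only if that coordinate is at least $-2\nu$. Otherwise the neuron is inactive on the offending input. So $y_l,z_{il}\ge-1$, and the logits are as follows.

| Input | Class $a_j$ | Class $r_{i'}$, $i'\in B_j$ |
|---|---|---|
| pair of $j$ | $2\bar y+O(1)$ | $2F_{i'}$ |
| triple $(j,i)$ | $\bar y/2+3\bar z_i/2+O(1)$ | at most $F_{i'}/2+O(1)$ |

On another fact's triple $(j',i)$ with $i\in B_j$, the logit of $a_j$ is at most $3\bar z_i/2+O(1)$. All logits of other kinds on pairs and triples are $o(1)$.

**Step 2: good answer neurons stay active.** Let $g$ be a good neuron of $a_j$. While $y_g\ge6$, it is active on the pair and all triples of $j$. Any neuron with $y_l\ge1$ then has $\Delta y_l\le\Delta y_g$. So the inequalities $y_l\le y_g+L/50$ persist.

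When also $y_g\le L/5$, the pair logit of $a_j$ is at most $0.44L$, and (4) gives $p^0_{a_j}\le d^{-1/2}\varepsilon_0$. Such steps lower $y_g$ by $o(1)$ in total. Hence $y_g\ge c_1L-1$ throughout, and $\bar y=\Omega(L)$. At least 1% of the neurons of $a_j$ are always active on every triple of $j$.

**Step 3: relation logits cannot run far ahead.** Let $F_{\max}$ and $F_{\min}$ be the extremes of the $F_i$. We have $1-kp^0_{r_i}=\varepsilon_0+\sum_{i'}(p^0_{r_{i'}}-p^0_{r_i})$. Two probabilities differ by at most the difference of their logits, so
$$-2k(F_i-F_{\min})\le1-kp^0_{r_i}\le\varepsilon_0+2k(F_{\max}-F_i).$$
Since $4k\gamma\le1$, it follows that
$$\Delta F_{\max}\le2\gamma\varepsilon_0,\qquad F_i+\Delta F_i\ge F_{\min}-\Delta P_i.\tag{10}$$
Put $Q=e^{2F_{\max}}/(d+e^{2\bar y})$. Then $\varepsilon_0=O(1/Q)$. By (6) and (10), $\Delta\log Q\le O(\gamma\varepsilon_0)$. Hence $\Delta Q\le O(\gamma)$. As $Q\le1$ at time $T_2$,
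$$e^{2F_{\max}}=O\big(\tau(d+e^{2\bar y})\big).\tag{11}$$

**Step 4: $P_i=O(L)$.** Let $\pi_i=\sum_{i'\in B_j}p^i_{r_{i'}}$. Take fourth roots in (11) and divide by the softmax denominator of triple $(j,i)$. Bound the first term using (4), and the second using the logit of $a_j$. This gives
$$\pi_i=O\big(d^{-1/2}\varepsilon_i+\tau^{1/4}e^{-3\bar z_i/2}\big).\tag{12}$$
Define $z^*\in[0,L]$ by $e^{3z^*/2}=\tau^{5/4}/L$. By (12), steps with $\bar z_i\ge z^*-1$ contribute $O(L)$ to $\sum_t\gamma\pi_i$.

Over the steps with $\bar z_i\le z^*+1$, (4) and (5) give
$$\sum\gamma\iota_i=O\Big(\frac{\tau^{5/4}}{Ld}\,|D_i|L^2\Big)=O(L).$$
Now telescope $\min(\bar z_i,z^*)$, which stays in $[-1,L]$. By (6) and Step 2, its increment is:

- at least $0.01\gamma\varepsilon_i-2\gamma\iota_i$ when $\bar z_i<z^*-1$;
- at least $-2\gamma\iota_i$ when $|\bar z_i-z^*|\le1$;
- zero otherwise.

So steps of the first kind contribute $O(L)$ to $\sum_t\gamma\varepsilon_i$. As $\pi_i\le\varepsilon_i$, we conclude that $\sum_iP_i=\sum_i\sum_t\gamma\pi_i=O(L)$.

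**Step 5: errors are recorded in $\bar y$.** Let $t_0$ be the first minimizer of $X_i-P_i$ on $[T_2,t]$. By (8) and Step 4, every $x_{il}(t_0)$ is at most $O(L)$. Also $F_i(t_0)=\Omega(L)$, by Lemma 4 if $t_0=T_2$ and by (7) otherwise. Thus a constant fraction of the neurons have $x_{il}(t_0)\ge1$.

By (6) and the choice of $t_0$, these neurons stay active on the pair until time $t$. Each gains at least $X_i(t)-P_i(t)$, since the minimum is nonpositive. Hence $X_i=O(F_i+L)$, and (11) gives $\sum_t\gamma\varepsilon_0=O(\bar y+L)$. Step 2 also gives
$$\Delta\bar y\ge\frac\gamma{300}\sum_i\varepsilon_i-2k\gamma\varepsilon_0.$$
Summing this inequality yields
$$A_j=O(\bar y+L).\tag{13}$$

**Step 6: a maximum principle.** Fix a relation $i$ and a large constant $\Lambda$. Let $\zeta$ be the maximum of $\Lambda L$ and the values of $\bar z_i$ over all facts in $D_i$. For each of those facts, the logit estimates give
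$$\varepsilon_i\le\pi_i+O\big(d\,e^{3(\zeta-\bar z_i)/2-\bar y/2}\big).\tag{14}$$
Only a fact with $\bar z_i\ge\zeta-1$ can raise $\zeta$. For such a fact, (9) and (13) force $\bar y\ge8L$, provided $\Lambda$ is large enough. Then (12) and (14) give $\varepsilon_i=O(d^{-3})$. Since $\tau\le d$, we obtain $\zeta\le\Lambda L+1$ throughout.

Once $A_j$ exceeds a sufficiently large multiple of $L$, (13) keeps $\bar y\ge(3\Lambda+8)L$. From then on, (14) gives $\varepsilon_i\le\pi_i+O(d^{-3})$. By Step 4, $\sum_t\gamma\sum_i\varepsilon_i=O(L)$. Thus $\bar y=O(L)$ by (6), and $A_j=O(L)$ by (13).

The process therefore never stops early. This proves Proposition 2, and (9) bounds all coordinates above by $O(L)$.

**Step 7: the loss.** All pair and triple logits are now $O(L)$, so a triple has loss $O(L\varepsilon_i)$. The pairs of $j$ have excess loss $\ell=k\,\mathrm{KL}(\mathrm{Unif}(B_j)\,\|\,p^0)$, which is convex in the logits. Compare with logits equal to $3L$ on the correct classes and zero elsewhere. Convexity gives
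$$\ell\le d^{-2}+O(L\varepsilon_0)-2\sum_i(1-kp^0_{r_i})F_i.$$
Let $\Phi=\frac12\sum_i\operatorname{avg}(x_{il})_+^2$. The terms $-\vartheta\Delta P_i$ in (6) can only lower $\Phi$, so
$$\Delta\Phi\le2\gamma\sum_i(1-kp^0_{r_i})F_i+2\gamma^2\sum_i(1-kp^0_{r_i})^2.$$
Pinsker's inequality, $\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')$, bounds the last term by $4k\gamma^2\ell\le\gamma\ell/2$. Therefore
$$\gamma\ell/2\le\gamma d^{-2}+O(L\gamma\varepsilon_0)-\Delta\Phi.$$
Since $\Phi(T_2)=O(L^2)$, summing gives $\sum_t\gamma E_j=O(L^2)$. ∎

### B.4 Proof of Statement 1

Over the choice of $T_p$, the mean of $\sum_jE_j$ is $O(NL^2/\tau)=O(1/L)$. By Markov's inequality, $\sum_jE_j=o(1)$ at $T_p$ with probability $1-o(1)$. Together with Proposition 2, this gives $\mathcal L_{\mathcal P}\le H+o(1)$. ∎

On this event, $p^0_{r_i}=1/k+o(1)$. So at time $T_p$, for every $j$ and $i\in B_j$,
$$F_i\ge F_{\max}-1,\qquad F_i\ge\operatorname{avg}(y_l)_++1.\tag{15}$$

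## Appendix C. Proofs for Full and Low-Rank Fine-Tuning

### C.1 A common update

Put $\Gamma=\eta_f\lambda^2/m=RL^5$, and let $\mathbf x_j$ be the MLP input for question $j$. Let $\mathbf G$ have rows
$$\mathbf g_{c,l}=\frac1M\sum_{j\in J}\big(1_{c=a_j}-p_c(j)\big)\chi_{c,l}(j)\,\mathbf x_j.$$
By the Eckart–Young theorem, its best rank-one approximation is $\mathbf G\mathbf v\mathbf v^\top$, where $\mathbf v$ is a top right singular vector. Both algorithms thus have the form
$$\Delta\mathbf u_{c,l}=\Gamma\,\Pi\,\mathbf g_{c,l},\qquad\Pi=\mathbf I\ \text{ or }\ \Pi=\mathbf v\mathbf v^\top.\tag{16}$$
The gradient in $\mathbf Z$ already has rank at most one, because every query is $\mathbf p$.

Pre-training changes neither $u[\mathbf p]$ nor the scores with query $\mathbf p$. After $t$ fine-tuning steps, coordinates are at most $O(L)+2t\Gamma$. By (2), (3) and induction, those scores move by
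$$O\Big(\frac md\,T_f\Gamma\big(L+(T_f-1)\Gamma\big)\Big).$$
By Condition 2, this is $o(1)$ if $T_f\le1$ or $T_f\Gamma\le\sqrt{d/m}/L$. These cases cover Statement 3. They also cover Statement 2, where $T_f\Gamma\le N/L^2$. So every question keeps attention $1/2+o(1)$ on its subject.

### C.2 Proof of Proposition 4

Put $D=N/R\ge L^7$, so that $D\tau^{5/4}=d$. Let $D_i^f$ be the set of frequent facts in $D_i$. By the Chernoff bound, with probability $1-o(1)$, every $|D_i^f|$ is $\Omega(D)$ and every neuron of $r_i$ is good for at least $1/8$ of $D_i^f$. Fix $i$.

**Most facts reach a large relation logit.** By Proposition 3, at some time in the first half of the horizon, the mean of $E_j$ over $D_i^f$ is $O(L^2/\tau)$. At that time, discard the 1% of these facts with largest $E_j$ and the 1% with largest $\bar z_i$. Consider a remaining fact $j$. It has $E_j=O(L^2/\tau)=o(1)$.

By (1), Stage III lowers the numbers $\operatorname{avg}u_{a_{j'},l}[\mathbf s_j]$, summed over $j'\ne j$, by $O(A_j)=O(L)$. So all but $O(L)$ of them are at least $-1$. Among the facts discarded for large $\bar z_i$, there are therefore $\Omega(D)$ whose answers have logit at least $3\bar z_i/2-O(1)$ on triple $(j,i)$. Errors are bounded by excess loss, so
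$$E_j\ge\varepsilon_i=\Omega(De^{-\bar y/2}),\qquad E_j\ge\varepsilon_0\ge p^0_{a_j}=\Omega(e^{2\bar y-2F_{\min}}).$$
Combining these inequalities gives
$$e^{F_{\min}/2}=\Omega\big(D(\tau/L^2)^{5/4}\big)=\Omega(dL^{-5/2}).$$

**The logit stays large.** Define $F^*$ by $e^{F^*/2}=d/L^3$. Whenever $F_{i'}\le F^*+1$, (4) gives $\Delta P_{i'}=O(L^{-3}\Delta A_j)$. By (10), $\min(F_{\min},F^*)$ therefore loses only $o(1)$ in total. Thus $F_{\min}\ge F^*-o(1)$ at time $T_p$.

On question $j$, the subject then has attention $1/2+O(\nu)$. Each class $r_{i'}$ with $i'\in B_j$ has logit $F_{i'}/2+o(1)$. By (15), these logits differ by $O(1)$ and exceed that of $a_j$. All other logits are $o(1)$. Hence $p_{r_i}(j)=\Omega(L^{-3})$ for at least 97% of $D_i^f$.

**Each neuron stays active on many facts.** Fix a neuron $l$ of $r_i$. Its $R$ relation coordinates never increase. They stay above $-O(L)$, since they decrease only when the neuron is active. So they lose $O(RL)$ in total. Each triple lowers a subject coordinate by no more than it lowers a relation coordinate.

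Suppose the neuron is good for $j$. Since $X_i\ge0$, its coordinate $x_{il}$ can fall below 1 only after triples have removed at least $c_1L-1$ from it. This can happen for only $O(R)$ facts.

As $D\ge CR$, at least 5% of $D_i^f$ therefore have both $\chi_{r_i,l}(j)=1$ and $p_{r_i}(j)=\Omega(L^{-3})$. The set $J$ is independent of pre-training, and $M/R\ge L^7$. By the Chernoff bound, with probability $1-o(1)$ it contains $\Omega(M/R)$ such facts for each of the $mR$ neurons. ∎

### C.3 Proof of Statement 2

If $N<CR^2$, then $RL^7\le M<CR^2$. The claimed bound is then at least $L^7e^{-CK^2/2}/C\ge1$, and there is nothing to prove. Otherwise Proposition 4 applies.

At the first step, it gives $\|\mathbf G\mathbf p\|^2=\Omega(m/(RL^6))$. Put $\mathbf G'=\mathbf G(\mathbf I-\mathbf p\mathbf p^\top)$. Orthogonality of the subjects gives $\|\mathbf G'\|_F^2\le2m/M=o(\|\mathbf G\mathbf p\|^2)$. Since
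$$\|\mathbf G\mathbf p\|\le\|\mathbf G\mathbf v\|\le\|\mathbf G\mathbf p\|\,|\langle\mathbf v,\mathbf p\rangle|+\|\mathbf G'\|_F,$$
we may choose the sign of $\mathbf v$ so that $\|\mathbf v-\mathbf p\|=o(1)$. For either algorithm, therefore, $\langle\mathbf x,\Pi\mathbf x_j\rangle\ge1/2$ for every question input $\mathbf x$, whatever its attention weights.

By (16), the first step lowers the preactivation of each relation neuron on every such input by at least $\Gamma\mu_{i,l}/2=\Omega(L^2)$. These preactivations were at most $O(L)$. All relation neurons are now inactive on all questions. Their rows of $\mathbf G$ vanish, so they never move again.

Consider any other class $c$. While its neurons have moved by at most 1, we have $p_c(j)=O(1/d)$ whenever $c\ne a_j$. Thus $\|\mathbf g_{c,l}\|=O(1/M)$, and each neuron moves by $O(T_f\Gamma/M)=o(1)$ in total. On every question, the correct answer keeps logit $\Omega(L)$ by Proposition 3, while all other logits are $o(1)$. Hence $\mathcal L_e=0$. ∎

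### C.4 Proof of Statement 3

The facts in $J$ cover at most $MK$ relations. A fact outside $J$ has all its relations covered with probability at most $MK/R\le\delta/8$. By Markov's inequality, with probability $1-\delta/4$, at least half of the facts $j\notin J$ have an uncovered relation $i\in B_j$.

Take such a fact, and let $c\in\{r_i,a_j\}$. Initially $c$ has logit $o(1)$ on every training question. While its neurons have moved by at most 1, we have $\|\mathbf g_{c,l}\|=O(1/d)$. By (16), they move by $O(T_f\Gamma/d)=o(1)$ in total. By (15), $r_i$ still beats $a_j$ on question $j$ by at least $1/2-o(1)$. Hence $\mathcal L_e\ge1/2$. ∎

The excluded events have total probability at most $\delta/2+o(1)\le\delta$. This completes the proof of Theorem 1.

## Appendix D. Proof of Proposition 1

Condition 1 follows by substitution, and $H=0$ because $K=1$. With probability $1-o(1)$, every $|D_i|$ is $\Theta(\omega^5)$. The event of Lemma 1 also has probability $1-o(1)$, since $m=\omega^{10}$. We have $\theta=\omega^3$ and $\varphi=\Theta(\omega^{-5})$, so Lemma 2 applies. At time 2 it gives
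$$b(\mathbf r_i,\mathbf r_i)=\Theta(\omega),\qquad b(\mathbf s_j,\mathbf r_i)=o(1),\qquad b(\mathbf o,\mathbf r_i)<0.$$
Each triple thus pays attention $e^{-\Omega(\omega)}$ to its subject and context.

Every nonzero term of (2) with query $\mathbf r_i$ contains one of these two attention weights. For $t\le\omega^a$, the MLP weights are polynomial in $\omega$ by (1). By induction, the displayed scores move by $o(1)$. The logits of all triples sharing a relation therefore agree up to $o(1)$.

The triples sharing relation $i$ have $|D_i|$ distinct labels. By Jensen's inequality, their mean loss is at least $\log|D_i|-o(1)$. Triples make up a third of the samples, so $\mathcal L_{\mathcal P}\ge1$ for $2\le t\le\omega^a$. At times 0 and 1, the proof of Lemma 2 shows that every answer has probability $o(1)$, which gives the same bound. ∎
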